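# Training (Infinitely Wide) Neural Networks and Kernel Machines in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a very wide neural network on $n$ examples amounts to solving a linear system in an $n\times n$ kernel matrix. Van den Brand, Peng, Song and Weinstein [BPSW21] train networks of width $m$ on $d$-dimensional data in time $\tilde O(mnd+n^3)$, and suggest $n^{2+o(1)}$ as the limit for the additive term. On worst-case high-dimensional data, the known methods for kernel regression need essentially quadratic time, even at constant accuracy.

We break this barrier. For arbitrary data, we compute the predictor of an infinitely wide ReLU network in time $n^{(\omega+1)/2+o(1)}=O(n^{1.69})$, provided that the dimension, the depth, the inverse accuracy and the inverse least eigenvalue of the kernel are $n^{o(1)}$. The same bound holds for ridge regression with the Gaussian kernel, at any bandwidth and with no bound on the diameter of the data. The main tool is a new sketch, which approximates the kernel matrix by a short sum of entrywise products of two matrices of rank about $\sqrt n$. Such a sum can have full rank, yet fast matrix multiplication applies and inverts it without forming it.

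## 1 Introduction

As the width of a network grows, gradient descent converges to the minimum-norm interpolant of the *neural tangent kernel* (NTK) [JGH18, ADH+19]. Training thus becomes the problem of solving $K\alpha=y$, where $K$ is the kernel matrix of the data. With a ridge $\mu$ added to the diagonal, the same system defines kernel ridge regression and Gaussian process regression.

How fast can this system be solved? The algorithm of [BPSW21] preconditions each Gauss–Newton step with a sketch of the Jacobian. It pays $\tilde O(mnd)$ to read the Jacobian and $\tilde O(n^3)$, or $\tilde O(n^\omega)$, for the preconditioner. Its authors ask whether the second term can be brought down to $n^{2+o(1)}$, the size of the matrix. If a polynomial dependence on the least eigenvalue is acceptable, coordinate descent reaches that size [LL10].

Going lower runs into three obstacles.

- Algorithms that only evaluate kernel entries need $\Omega(n^2)$ of them in the worst case [FWY19].
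- Low-rank methods need as many features as the statistical dimension of $K$, which can be $\Omega(n)$.
- Very accurate solutions require $n^{2-o(1)}$ time under the Strong Exponential Time Hypothesis (SETH) [BIS17].

We show that at any subpolynomial accuracy the problem is nevertheless subquadratic.

**Fitting vs. training.** It is easy to find *some* network that fits the labels: project the data to a line and sort. Our goal is the particular predictor that gradient-based training selects, since this is the one that generalization bounds concern.

### 1.1 Our Results

Throughout, $\omega<2.372$ is the exponent of matrix multiplication [ADV+25]. For a kernel $k$ with Hilbert space $\mathcal H$, write $f_\alpha=\sum_a\alpha_a k(x_a,\cdot)$.

**Theorem 1.1 (Infinite width).** *Let $K$ be the NTK matrix of a ReLU network with $L$ hidden layers on unit vectors $x_1,\dots,x_n\in\mathbb R^d$, where $d\le n$. Suppose $K\succeq\lambda I$. Let $f^\star$ be the minimum-norm interpolant of $y\in\mathbb R^n$, and let $\epsilon\in(0,1)$. With probability $0.95$, our algorithm returns $\alpha$ with*
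$$\|K\alpha-y\|_2\le\epsilon\|y\|_2\qquad\text{and}\qquad\|f_\alpha-f^\star\|_{\mathcal H}\le\epsilon\|f^\star\|_{\mathcal H}.$$
*Its running time is*
$$n\big((nd)^{(\omega-1)/2}+d^2\big)\cdot\mathrm{poly}(L,1/\lambda,1/\epsilon,\log n).$$

When the last factor is $n^{o(1)}$, this is $O(n^{1.69})$ for $d=n^{o(1)}$, and it remains subquadratic up to $d=n^{0.45}$.

**Theorem 1.2 (Gaussian kernel).** *Let $x_1,\dots,x_n\in\mathbb R^d$ be arbitrary, let $k(x,x')=e^{-\|x-x'\|^2/2}$, and let $0<\mu\le n$ and $\epsilon\in(0,1)$. Put*
$$\mathrm{OPT}=\min_{f\in\mathcal H}\ \sum_a(f(x_a)-y_a)^2+\mu\|f\|_{\mathcal H}^2 .$$
*With probability $0.9$, in time*
$$n^{1+o(1)}\,(n/\mu)^{(\omega-1)/2}\cdot\mathrm{poly}(d,1/\epsilon,1+1/\mu),$$
*our algorithm returns $\alpha$ with $\|(K+\mu I)\alpha-y\|_2^2\le\epsilon^2\,\mathrm{OPT}$. In particular, $f_\alpha$ has objective value at most $(1+\epsilon^2)\mathrm{OPT}$. In the same time the algorithm evaluates $f_\alpha$ at any $n$ test points, with total squared error at most $\epsilon^2\,\mathrm{OPT}$.*

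The points are arbitrary, so every bandwidth is covered. The theorem extends to the Laplace, Matérn and Cauchy kernels (Remark E.1).

The solution of Theorem 1.1 can also be turned into the weights of a finite network, at constant cost per weight.

**Corollary 1.3 (Finite width).** *Consider a two-layer ReLU network with paired Gaussian initialization and even width $m\ge10^3n^4/(\lambda^4\epsilon^2)$, and labels $|y_a|\le1$. With probability $0.9$ we can compute weights with mean squared training error at most $\epsilon^2$. The time is $O(md)$ plus that of Theorem 1.1.*

| Ref. | Method | Width | Total time | Dependence on $\epsilon$ |
|---|---|---|---|---|
| [ZMG19] | Natural gradient | $\Omega(n^4)$ | $mn^2$ | logarithmic |
| [BPSW21] | Preconditioned Gauss–Newton | $\Omega(n^4)$ | $mn+n^\omega$ | logarithmic |
| **Corollary 1.3** | | $\Omega(n^4/\epsilon^2)$ | $m+n^{1.69}$ | polynomial |
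| [LL10] | Coordinate descent | $\infty$ | $n^2$ | logarithmic |
| [MM17, AKK+20, ZHA+21] | Nyström, sketching | $\infty$ | at least $n^2$ | polynomial |
| **Theorem 1.1** | | $\infty$ | $n^{1.69}$ | polynomial |

*Table 1. Worst-case training time. Factors polynomial in $d$, $1/\lambda$ and $\log n$ are omitted.*

**Remark 1.4.** Unlike [BPSW21], we pay polynomially for $1/\epsilon$ and $1/\lambda$ in the running time. For the Gaussian kernel, a polynomial dependence on $1/\epsilon$ is necessary under SETH (Proposition E.3). The dependence on $1/\lambda$ is mild on separated data. If $|\langle x_a,x_{a'}\rangle|\le1-\sigma$ for all $a\ne a'$, the two-layer NTK has $\lambda=\Omega(\sqrt{\sigma/\log n})$ (Section D.1).

**Techniques.** Sketching normally saves time by lowering the rank, which is impossible here. Our sketch keeps at least $n$ features, but arranges them as outer products of two short vectors. A pass over the data then becomes a sequence of square matrix multiplications.

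### 1.2 Related Work

**Fast training of wide networks.** Second-order methods were analyzed in [CGH+19, ZMG19] and accelerated in [BPSW21]. Song, Yang and Zhang [SYZ21] and Hu, Song, Weinstein and Zhuo [HSWZ22] make iterations sublinear in $m$ by using sparsely active neurons. Paired initialization [Dan20] reduces the width needed by gradient descent to about $n^2$ [MOSW22]. All of these bounds are at least quadratic in $n$.

**Sketching kernels.** Random features [RR07, KK12], Nyström sampling [AM15, MM17] and recursive tensor sketches [AKK+20, SWYZ21, ZHA+21] produce explicit feature matrices. In the worst case these have about $n\cdot\min(n,n/\mu)$ entries. We use two ideas from this literature. Lemma B.1 is the standard analysis of regularized Nyström approximation, as in [AM15]. Sketching one tensor factor at a time, to avoid a loss exponential in the degree, is due to Ahle et al. [AKK+20]. What is new is the decomposition (2) below, which divides the work between the two so that each needs only $\sqrt n$ dimensions.

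**Fast kernel summation.** The fast Gauss transform [GS91] and its successors [ACSS20] require low dimension or small diameter. In high dimension, subquadratic matrix–vector products were known for nonnegative vectors [BIMW21], and for matrices whose entries sum to $O(n)$ [IKSW25]. Corollary E.2 needs neither assumption. To our knowledge, no subquadratic algorithm was known in the worst-case setting of Theorems 1.1 and 1.2.

**Fast matrix multiplication.** Evaluating a polynomial at many points by splitting its monomials into two halves is the baby-step giant-step method [BK78, NZ04]. A footnote in [BPSW21], credited there to Woodruff, applies the same identity to the Jacobian. Valiant [Val15] combined tensor powers with fast matrix multiplication to find correlated pairs. Block coordinate methods with fast matrix multiplication appear in [DY24].

## 2 Technical Overview

We suppress logarithms here and treat $d$, $\lambda$ and $\epsilon$ as constants. After a Taylor expansion, the basic case is $K=G^{\circ h}$, the $h$-th entrywise power of a Gram matrix $G=XX^\top$.

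**Which full-rank matrices are cheap?** Let $U,V,Z$ be $n\times w$ matrices, with rows $U_a,V_a,Z_a$. Then
$$\big[((UV^\top)\circ(ZZ^\top))\,v\big]_a=U_aFZ_a^\top,\qquad\text{where }F=V^\top\mathrm{diag}(v)\,Z. \tag{1}$$
For $w=\sqrt n$ this matrix can have rank $n$. Yet (1) applies it with $O(\sqrt n)$ products of $\sqrt n\times\sqrt n$ matrices, in time $n^{(\omega+1)/2}$.

**Sketching one factor.** Suppose $K=T\circ B$ with both factors positive semidefinite. Replace $B$ by the Gram matrix of $p$ random features. This gives a spectral approximation of $K+I$ once $p\gtrsim\|T\|$. We would therefore like a factor $T$ whose rank and norm are *both* about $\sqrt n$. No fixed power $G^{\circ j}$ has this property on all data, since it can have high rank together with a few huge eigenvalues.

**Cutting each direction at the right degree.** We multiply in one copy of $G$ at a time and maintain a *head* $H_j$ of rank $\sqrt n$. Nyström sampling splits $H_{j-1}\circ G$ into a new head $H_j$ and a *tail* $T_j$. The tail has norm about $\sqrt n$, because the trace is at most $n$. It has rank at most $d\sqrt n$, because it comes from a head times a single copy of $G$. Telescoping gives the exact identity
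$$K=H_h+\sum_{j=1}^hT_j\circ G^{\circ(h-j)}. \tag{2}$$
Every tail is now a factor of the kind we wanted. Replacing each $G^{\circ(h-j)}$ by $\sqrt n$ random features leaves a short sum of matrices of the form (1).

**Solving the system.** We invert the sketch by block coordinate descent on batches of $\sqrt n$ examples, maintaining the matrices $F$ of (1). The result is accurate in the energy norm, but its residual could be large along the top eigenvectors of $K$. We therefore follow [BPSW21] in using the sketch only as a preconditioner. Exact residuals would cost $n^2$, so each residual update uses a fresh sketch. The error of an update is proportional to the size of the step, and these errors form a geometric series.

**Unbounded data.** For the Gaussian kernel, the Taylor degree grows with the diameter. We first split the kernel into localized positive semidefinite pieces, using a grid in a random subspace of dimension $\sqrt{\log n}$.

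## 3 Preliminaries

### 3.1 Model and Problem Setup

We count operations on real numbers. Elementary functions, rounding and Gaussian samples have unit cost. We take $\omega$ so that multiplying two $s\times s$ matrices, or inverting a positive definite one, costs $O(s^\omega)$.

As in [BPSW21], the two-layer network is $f(W,x)=m^{-1/2}\sum_{r=1}^m a_r\phi(\langle w_r,x\rangle)$, with $\phi(t)=\max(t,0)$ and fixed signs $a_r$. Under *paired* initialization, the neurons come in pairs with opposite signs that share a weight vector drawn from $\mathcal N(0,I_d)$. Define
$$\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad\kappa_1(t)=t\,\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi}.$$
For unit vectors with $t=\langle x,x'\rangle$, the NTK of this network is
$$\kappa(t)=\mathbb E_w\big[t\cdot\mathbf 1_{\langle w,x\rangle\ge0,\ \langle w,x'\rangle\ge0}\big]=t\,\kappa_0(t)/2. \tag{3}$$
With $L$ hidden layers and all weights trained, the normalized NTK is [JGH18, ADH+19]
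$$\kappa(t)=\frac1{L+1}\sum_{i=0}^L\Sigma_i\prod_{j=i}^{L-1}\kappa_0(\Sigma_j),\qquad\Sigma_0=t,\quad\Sigma_{i+1}=\kappa_1(\Sigma_i). \tag{4}$$
Theorem 1.1 applies to both (3) and (4).

### 3.2 Polynomial decompositions

**Definition 3.1.** A *block* of degree $h\ge0$ on a nonempty set $S\subseteq[n]$ is an $n\times n$ matrix that vanishes outside $S\times S$ and has entries $\psi_a\psi_{a'}\langle x_a,x_{a'}\rangle^h$ there. We require $|\psi_a|\le1$, $x_a\in\mathbb R^d$ and $\|x_a\|_2\le1$. A *$(d,q,\Delta)$-decomposition*, where $q\ge1$, writes a matrix as a sum of blocks of degree at most $q$, with every index in at most $\Delta$ blocks. Each block has its own $\psi$ and its own vectors.

The next two lemmas are proved in Sections D and E.

**Lemma 3.2.** *In the setting of Theorem 1.1, there is a matrix $K'$ with $\|K-K'\|\le\epsilon\lambda/10$ that has a $(d,q,q+1)$-decomposition, where $q=\mathrm{poly}(L,1/\lambda,1/\epsilon,\log n)$. It can be computed in time $nd\cdot\mathrm{poly}(q)$.*

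**Lemma 3.3.** *Let $K$ be the Gaussian kernel matrix of any $n$ points in $\mathbb R^d$, with $n$ sufficiently large. With probability $1-1/n$, in time $n^{1+o(1)}\mathrm{poly}(d)$, we can compute a $(d,q,\Delta)$-decomposition of a matrix $K'$ with $\|K-K'\|\le n^{-3}$ and $q,\Delta\le d\,n^{o(1)}$.*

## 4 Our Algorithm

Both main theorems follow from the next result. We write $\|v\|_M^2=v^\top Mv$.

**Theorem 4.1.** *Let $K$ be given by a $(d,q,\Delta)$-decomposition with $d\le n$. Let $0\le\mu\le n$ and $0<\lambda\le n$, and suppose $A=K+\mu I\succeq\lambda I$. For $\epsilon\in(0,1)$, with probability $0.95$, Algorithm 1 returns $\alpha$ with*
$$\|A\alpha-y\|_2\le\epsilon\sqrt\lambda\,\|y\|_{A^{-1}}. \tag{5}$$
*Its running time is $n\big((nd/\lambda)^{(\omega-1)/2}+d^2\big)\cdot\mathrm{poly}(q,\Delta,1/\epsilon,1+1/\lambda,\log n)$.*

> **Algorithm 1: FastKernelRegression**
>
> 1. Set $t_{\max}=\big\lceil10\ln\big(\tfrac2\epsilon\sqrt{(n\Delta+\mu)/\lambda}\big)\big\rceil$, $\delta=\frac1{100\,t_{\max}}$ and $\eta=\frac{\delta\epsilon^2\lambda}{20000\,\Delta}$.
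> 2. Set $P=\textsf{Sketch}(K,\eta,\delta)+(\mu+\lambda)I$, $\alpha_0=0$ and $r_0=y$.
> 3. For $t=0,\dots,t_{\max}-1$:
>    - compute $u_t\approx P^{-1}r_t$ by Lemma 4.3(b), and set $v_t=u_t/2$;
>    - draw an independent $\tilde K_t=\textsf{Sketch}(K,\eta,\delta)$;
>    - set $\alpha_{t+1}=\alpha_t+v_t$ and $r_{t+1}=r_t-(\tilde K_t+\mu I)v_t$.
> 4. Return $\alpha_{t_{\max}}$.

### 4.1 The sketch

Fix $0<\eta\le n$ and $0<\delta<1/2$. For a large absolute constant $C_0$, put
$$\ell=\big\lceil C_0\ln\big(2nq\Delta(1+1/\eta)/\delta\big)\big\rceil .$$

> **Algorithm 2: Sketch$(K,\eta,\delta)$**
>
> Process each block independently and add the results. For a block $(\psi\psi^\top)\circ G^{\circ h}$ on $N$ indices, with $G=XX^\top$:
>
> 1. Set $k=\big\lceil2\ell+\ell\sqrt{N/(d\eta)}\big\rceil$ and $p=\big\lceil100q^3\ell^3\big(1+\sqrt{Nd/\eta}\big)\big\rceil$.
> 2. *(Heads.)* Set $U_0=V_0=\psi$, and write $H_j=U_jV_j^\top$. For $j=1,\dots,h$, draw a list $J$ of $k$ independent uniform indices and set
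> $$U_j=(H_{j-1}\circ G)[:,J],\qquad V_j=U_j\,(U_j[J,:]+\ell I)^{-1}.$$
> 3. *(Features.)* Let $Z_0$ be the all-ones column, and write $B_i=Z_iZ_i^\top$. For $i=1,\dots,h$, let $Z_i$ have $p$ columns $p^{-1/2}(Z_{i-1}\gamma)\circ(X\gamma')$, with fresh standard Gaussian vectors $\gamma,\gamma'$ for each column.
> 4. Return, in factored form,
> $$H_h+\sum_{j=1}^hT_j\circ B_{h-j},\qquad\text{where }T_j=H_{j-1}\circ G-H_j.$$

**Lemma 4.2 (Accuracy).** *The output $\tilde K$ is positive semidefinite. Moreover:*

*(a) With probability $1-\delta$, we have $\frac12K-\Delta\eta I\preceq\tilde K\preceq2K+\Delta\eta I$.*

*(b) For each fixed $v$, with probability $1-2\delta$,*
$$\|(\tilde K-K)v\|_2^2\le\frac\eta\delta\Big(\min\big\{v^\top Kv,\ 2q\Delta\sqrt{nd\eta}\,\|v\|_2^2\big\}+\Delta\eta\|v\|_2^2\Big).$$

To state the cost, define
$$w_0=200q^3\ell^3d,\qquad\beta=200q^3\ell^3\sqrt{d/\eta},\qquad b=\lceil w_0+\beta\sqrt n\,\rceil,$$
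$$\Gamma=b^{\omega-1}+w_0^2,\qquad\mathcal T=q\Delta(n+b)\Gamma .$$

**Lemma 4.3 (Speed).**

*(a) Constructing $\tilde K$, and multiplying it by a vector, each take time $O(\mathcal T)$.*

*(b) Let $P=\tilde K+\sigma I$ with $\sigma>0$, and suppose its diagonal entries are at most $\chi\sigma$. Given $r$, in time $O(\mathcal T\chi\log(2/\delta))$ we can compute $u$ such that, with probability $1-\delta$,*
$$\|u-P^{-1}r\|_P\le0.01\,\|P^{-1}r\|_P .$$

**Matrix–vector products.** Lemma 4.2(b) is also useful on its own. Section E.3 uses it to multiply any Gaussian kernel matrix by any vector $v$, with error $\epsilon\|v\|_2$, in subquadratic time.

## 5 Conclusion and Open Problems

At subpolynomial accuracy, kernel regression on worst-case high-dimensional data takes polynomially less time than writing down the kernel matrix. This includes the training of infinitely wide ReLU networks.

We do not reach near-linear time. Our exponent becomes $13/8$ with the recently announced bound $\omega\le9/4$ [Ope26], and would be $3/2$ if $\omega=2$. We know of no superlinear lower bound at constant accuracy. The saving also relies on fast matrix multiplication, and it would be valuable to obtain it by other means. Finally, can the quantity $n/\mu$ in Theorem 1.2 be replaced by the statistical dimension of the instance?

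## A Appendix

**Organization.** This section collects standard tools. Section B proves Lemmas 4.2 and 4.3, and Section C proves Theorem 4.1. Sections D and E treat neural networks and Gaussian kernels.

### A.1 Notation

The symbol $\circ$ denotes the entrywise product, and $G^{\circ0}$ is the all-ones matrix. We write $\|M\|$ for the spectral norm and $D_g$ for $\mathrm{diag}(g)$. PSD means positive semidefinite. The notation $E\in\pm M$ means $-M\preceq E\preceq M$.

### A.2 Probability Tools

**Lemma A.1 (Regularized matrix Chernoff bound).** *Let $Y_1,\dots,Y_p$ be i.i.d. PSD $N\times N$ matrices with mean $\bar Y$ and $\|Y_s\|\le R$. For $\theta\in(0,1)$ and $\rho>0$,*
$$\frac1p\sum_sY_s-\bar Y\in\pm\theta(\bar Y+\rho I),$$
*except with probability $2N\exp\big(-\frac{\theta^2p}{3(1+R/\rho)}\big)$.*

*Proof.* The matrix Chernoff bound [Tro12, Theorem 1.1] implies the following. An average of $p$ i.i.d. PSD matrices with mean $I$ and norm at most $R'$ is within $\theta$ of $I$, except with probability $2Ne^{-\theta^2p/(3R')}$. Apply this to $(\bar Y+\rho I)^{-1/2}(Y_s+\rho I)(\bar Y+\rho I)^{-1/2}$, with $R'=1+R/\rho$. ∎

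**Lemma A.2 ([DG03, Lemma 2.2]).** *Let $\Pi$ be the projection onto a uniformly random $r$-dimensional subspace of $\mathbb R^d$, with $r<d$. For $v\ne0$ and $\theta\in(0,1)$,*
$$\Pr\big[\|\Pi v\|_2^2\le\theta\tfrac rd\|v\|_2^2\big]\le(e\theta)^{r/2}.$$

### A.3 Basic Facts

**Fact A.3 (Schur).** *If $M$ and $B$ are PSD, then so is $M\circ B$, and $\|M\circ B\|\le\|M\|\max_aB_{aa}$.*

The norm bound follows by applying the first statement to $\|M\|I-M$ and $B$.

## B The Sketch

In Sections B.1 and B.2 we fix a block $K_c=(\psi\psi^\top)\circ G^{\circ h}$ and regard it as an $N\times N$ matrix.

Every exceptional event below has probability at most $\mathrm{poly}(n,q,\ell,1+1/\eta)\,e^{-\ell/12}$. There are at most $n\Delta$ blocks, each with $O(q)$ such events. For large $C_0$, their union over all blocks therefore has probability at most $\delta$.

### B.1 Heads and tails

Put $\tau=2\ell N/k$. By the choice of $k$, we have $\tau\le\min\{N,\,2\sqrt{Nd\eta}\}$.

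**Lemma B.1.** *All $H_j$ and $T_j$ are PSD with diagonal entries at most $1$. For each $j$, we have $\|T_j\|\le\tau$ except with probability $2Ne^{-\ell/12}$.*

*Proof.* By induction and Fact A.3, $H_{j-1}\circ G=\Phi\Phi^\top$ for an $N\times N$ matrix $\Phi$ whose rows have norm at most $1$. Let $\Phi_J$ consist of the sampled rows. Then
$$H_j=\Phi\,\Phi_J^\top(\Phi_J\Phi_J^\top+\ell I)^{-1}\Phi_J\,\Phi^\top,\qquad T_j=\ell\,\Phi\,(\Phi_J^\top\Phi_J+\ell I)^{-1}\Phi^\top,$$
where the second formula is the Woodbury identity. Both matrices are PSD and their sum is $\Phi\Phi^\top$. This proves the first claim.

Apply Lemma A.1 to the outer products of the $k$ sampled rows, with $R=1$, $\theta=1/2$ and $\rho=2\ell/k\le1$. Except with probability $2Ne^{-\ell/12}$,
$$\Phi_J^\top\Phi_J+\ell I\succeq\tfrac k{2N}\Phi^\top\Phi .$$
This gives $\|T_j\|\le2\ell N/k$. ∎

Multiply $H_{j-1}\circ G=H_j+T_j$ entrywise by $G^{\circ(h-j)}$ and sum over $j$. This yields identity (2) for $K_c$. Lemma B.1 and Fact A.3 also show that the output $\tilde K_c$ is always PSD.

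From now on we condition on the heads, and assume $\|T_j\|\le\tau$ in every block.

### B.2 Proof of Lemma 4.2

**A martingale.** For $0\le i\le h$ define
$$R_i=\sum_{j=1}^hT_j\circ B_{\min(i,\,h-j)}\circ G^{\circ\max(0,\,h-j-i)}.$$
By (2), $R_0=K_c-H_h$, while $R_h=\tilde K_c-H_h$. For $i\ge1$ put
$$Q_i=\sum_{j=1}^{h-i}T_j\circ G^{\circ(h-j-i)},\qquad M_i=Q_i\circ G\circ B_{i-1}.$$
Fact A.3 gives $0\preceq Q_i\preceq q\tau I$. Since $M_i$ is the sum of some of the PSD terms of $R_{i-1}$, we also have $0\preceq M_i\preceq R_{i-1}$.

Let $g_1,\dots,g_p$ be the columns of $\sqrt p\,Z_i$. Given $Z_0,\dots,Z_{i-1}$, they are i.i.d. copies of a vector $g$ with $\mathbb E\,gg^\top=G\circ B_{i-1}$. Since $Q_i\circ gg^\top=D_gQ_iD_g$,
$$R_i-R_{i-1}=\frac1p\sum_{s=1}^pD_{g_s}Q_iD_{g_s}-M_i,\qquad\mathbb E\,D_gQ_iD_g=M_i. \tag{6}$$
Hence $(R_i)$ is a martingale.

**The features stay bounded.** Let $\mathcal D_i$ be the event that all diagonal entries of $B_i$ are at most $2$. Given $Z_{i-1}$, the entry $(B_i)_{aa}$ is distributed as
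$$(B_{i-1})_{aa}\,\|x_a\|_2^2\cdot\frac1p\sum_s(\zeta_s\zeta_s')^2,$$
with independent standard Gaussians $\zeta_s,\zeta_s'$. Each summand has mean $1$ and exceeds $\ell^2$ with probability at most $4e^{-\ell/2}$.

Replace the summands that exceed $\ell^2$ by zero, and apply Lemma A.1 in dimension one with $\rho=1$ and $\theta=1/(4q)$. The average is at most $1+1/(2q)$, except with probability $4pe^{-\ell/2}+2e^{-\ell}$. Since $(1+1/(2q))^q<2$, all the events $\mathcal D_i$ hold outside an exceptional event.

On $\mathcal D_{i-1}$, each coordinate of $g$ is a product of independent centered Gaussians with variances at most $2$ and $1$. Thus $\Pr[\|g\|_\infty>\ell]\le4Ne^{-\ell/4}$ and $\mathbb E\|g\|_\infty^8=O(N)$. By Cauchy–Schwarz,
$$\nu:=\mathbb E\big[\|g\|_\infty^4\mathbf 1_{\|g\|_\infty>\ell}\big]=O(Ne^{-\ell/8}).$$
As $\tau\le n$, a large $C_0$ ensures
$$q\tau\nu\le\frac\eta{4q}\qquad\text{and}\qquad q\,(q\tau)^2\nu\le\eta^2. \tag{7}$$

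**Part (a).** Condition on $Z_0,\dots,Z_{i-1}$ satisfying $\mathcal D_{i-1}$. Let $\theta=1/(4q)$ and
$$Y_s=\mathbf 1_{\|g_s\|_\infty\le\ell}\,D_{g_s}Q_iD_{g_s}.$$
Then $\|Y_s\|\le\ell^2q\tau$. By (7), the mean $\bar Y$ satisfies $M_i-\theta\eta I\preceq\bar Y\preceq M_i$.

Since $\tau/\eta\le2\sqrt{Nd/\eta}$, our choice of $p$ gives $p\ge48q^2\ell\,(1+\ell^2q\tau/\eta)$. So Lemma A.1 with $\rho=\eta$ fails with probability at most $2Ne^{-\ell}$. The truncation changes some summand with probability at most $4Npe^{-\ell/4}$. Outside these events, (6) gives
$$R_i-R_{i-1}\in\pm\big(\theta(M_i+\eta I)+\theta\eta I\big),$$
and therefore
$$\big(1-\tfrac1{2q}\big)(R_{i-1}+\eta I)\preceq R_i+\eta I\preceq\big(1+\tfrac1{2q}\big)(R_{i-1}+\eta I).$$
After $h\le q$ steps, $\frac12(R_0+\eta I)\preceq R_h+\eta I\preceq2(R_0+\eta I)$. Adding $H_h\succeq0$ yields
$$\tfrac12K_c-\eta I\preceq\tilde K_c\preceq2K_c+\eta I .$$
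Sum over the blocks. Each index lies in at most $\Delta$ of them, so (a) follows.

**Part (b).** Let $v_c$ be the restriction of $v$ to the block. Any PSD matrix $Y$ satisfies $\|Yv_c\|_2^2\le\|Y\|\,v_c^\top Yv_c$. Hence
$$\|D_gQ_iD_gv_c\|_2^2\le\ell^2q\tau\cdot v_c^\top D_gQ_iD_gv_c+\mathbf 1_{\|g\|_\infty>\ell}\,\|g\|_\infty^4(q\tau)^2\|v_c\|_2^2 .$$
Define $\xi_{c,i}=\mathbf 1_{\mathcal D_{i-1}}(R_i-R_{i-1})v_c$. By (6), it is a centered average of $p$ conditionally independent vectors. Using $M_i\preceq R_{i-1}$ and $\mathbb ER_{i-1}=R_0$, we get
$$\mathbb E\|\xi_{c,i}\|_2^2\le\frac{\ell^2q\tau}p\,v_c^\top R_0v_c+(q\tau)^2\nu\,\|v_c\|_2^2 .$$
Our parameters satisfy $\ell^2q^2\tau/p\le\eta$. Together with (7), this gives
$$\sum_i\mathbb E\|\xi_{c,i}\|_2^2\le\eta\,v_c^\top R_0v_c+\eta^2\|v_c\|_2^2 .$$

Extend each $\xi_{c,i}$ by zeros to $\mathbb R^n$. These vectors are martingale differences within a block and independent across blocks, so they are pairwise orthogonal in expectation. In each block, $R_0\preceq K_c$ and $\|R_0\|\le q\tau\le2q\sqrt{nd\eta}$. So their sum $\xi$ satisfies
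$$\mathbb E\|\xi\|_2^2\le\eta\min\big\{v^\top Kv,\ 2q\Delta\sqrt{nd\eta}\,\|v\|_2^2\big\}+\Delta\eta^2\|v\|_2^2 .$$
Outside the exceptional events, $\xi=(\tilde K-K)v$. Markov's inequality finishes the proof. ∎

### B.3 Proof of Lemma 4.3

Call $(UV^\top)\circ(ZZ^\top)$ a *tile of width $w$* if $U$, $V$ and $Z$ have at most $w$ columns. The matrix $H_{j-1}\circ G$ has factors with at most $kd$ columns, namely the row-wise tensor products of $U_{j-1}$ and $V_{j-1}$ with $X$. So the sketch of a block on $N$ indices is a sum of at most $2q+1$ tiles, each of width at most
$$\max(kd,p)\le w_0+\beta\sqrt N\le b .$$

**One product.** Let $1\le s\le b$ and $w\le w_0+\beta\sqrt N$. A matrix product whose three dimensions are $(s,w,w)$ or $(s,s,w)$, in any order, costs
$$O\big((s+bN/n)\,\Gamma\big). \tag{8}$$
There are three cases.

- If $s\ge w$, the cost is $O(s^\omega)=O(sb^{\omega-1})$.
- If $s<w\le2w_0$, the naive algorithm costs $O(sw_0^2)$.
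- Otherwise $s<w\le2\beta\sqrt N$. The cost is $O(w^\omega)=O(\beta^2Nb^{\omega-2})=O(b^\omega N/n)$.

**Construction.** A block needs $O(q)$ products of dimensions at most $(N,w,w)$, together with entrywise operations on their outputs. Split the $N$ rows into groups of at most $b$. By (8), each product costs $O((N+bN/n)\Gamma)$.

The block also needs at most $q$ inversions of size $k\le3\ell+\beta\sqrt N$. Each costs $O(\ell^3+b^\omega N/n)$, which is within the same bound. The block sizes sum to at most $\Delta n$, so the total is $O(\mathcal T)$.

**Batch operations.** For a current vector $u$, we store the matrix $F=V^\top\mathrm{diag}(u)Z$ of every tile. Given a set $S$ of at most $b$ indices, we need to:

1. update the stored matrices after $u$ changes on $S$;
2. compute $(\tilde Ku)_S$ by (1);
3. form the submatrix $\tilde K[S,S]$.

A tile containing $s\ge1$ indices of $S$ needs $O(1)$ products of the type in (8). Summed over the tiles, the values of $s$ total $O(q\Delta b)$, and so do the values of $bN/n$. Each batch operation therefore costs $O(q\Delta b\Gamma)$.

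To compute $\tilde Kv$, apply operation 1 to $\lceil n/b\rceil$ batches, and then operation 2 to the same batches. This proves (a).

**Solving.** Start at $u=0$. In each round, draw $b$ independent uniform indices, let $S$ be the set they form, and update
$$u_S\leftarrow u_S+P[S,S]^{-1}(r-Pu)_S .$$
A round costs $O(q\Delta b\Gamma)$, since $b^\omega\le b\Gamma$.

This update minimizes $\mathcal E(u)=\|u-P^{-1}r\|_P^2$ over the coordinates in $S$. So it does at least as well as minimizing over the $b$ sampled coordinates one after another. As in [LL10], minimizing over a uniform coordinate $a$ lowers $\mathcal E$ in expectation by
$$\mathbb E_a\frac{(Pu-r)_a^2}{P_{aa}}\ge\frac{\|Pu-r\|_2^2}{n\chi\sigma}\ge\frac{\mathcal E(u)}{n\chi},$$
where the last step uses $P\succeq\sigma I$. After $\lceil(n\chi/b)\ln(10^4/\delta)\rceil$ rounds we have $\mathbb E\,\mathcal E(u)\le10^{-4}\delta\,\mathcal E(0)$. Markov's inequality gives (b). ∎

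## C Analysis of Our Algorithm

*Proof of Theorem 4.1.* Since $\Delta\eta\le\lambda$ and $A\succeq\lambda I$, Lemma 4.2(a) gives
$$\tfrac12A\preceq P\preceq4A. \tag{9}$$
The diagonal entries of $K$ are at most $\Delta$. So Lemma 4.3(b) applies with $\sigma=\mu+\lambda$ and $\chi=4(1+\Delta/\lambda)$.

Let $e_t=(\tilde K_t-K)v_t$. The sketch $\tilde K_t$ is independent of $v_t$, so Lemma 4.2(b) gives
$$\|e_t\|_2\le\sqrt{2\eta/\delta}\;\|v_t\|_A\le\tfrac\epsilon{100}\sqrt\lambda\,\|v_t\|_A. \tag{10}$$
These guarantees hold in all iterations, except with probability $\delta+3t_{\max}\delta\le0.04$. Assume that they do.

**The tracked residual contracts.** We have
$$r_{t+1}=\big(r_t-\tfrac12AP^{-1}r_t\big)-\tfrac12A(u_t-P^{-1}r_t)-e_t .$$
We bound the three terms in the norm $\|\cdot\|_{A^{-1}}$.

By (9), the eigenvalues of $\frac12A^{1/2}P^{-1}A^{1/2}$ lie in $[1/8,1]$. So the first term is at most $\frac78\|r_t\|_{A^{-1}}$.

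For the second term, (9) and Lemma 4.3(b) give
$$\tfrac12\|u_t-P^{-1}r_t\|_A\le\tfrac{\sqrt2}{200}\|r_t\|_{P^{-1}}\le0.01\,\|r_t\|_{A^{-1}} .$$

The same two estimates show that $\|v_t\|_A\le1.01\|r_t\|_{A^{-1}}$. By (10) and $A\succeq\lambda I$, the third term is at most $0.0101\|r_t\|_{A^{-1}}$.

Altogether, $\|r_{t+1}\|_{A^{-1}}\le0.9\,\|r_t\|_{A^{-1}}$.

**The true residual is small.** The updates imply $y-A\alpha_{t_{\max}}=r_{t_{\max}}+\sum_te_t$. Since $\|A\|\le n\Delta+\mu$, the choice of $t_{\max}$ gives
$$\|r_{t_{\max}}\|_2\le\sqrt{\|A\|}\cdot0.9^{\,t_{\max}}\|y\|_{A^{-1}}\le\tfrac\epsilon2\sqrt\lambda\,\|y\|_{A^{-1}} .$$
By (10),
$$\sum_t\|e_t\|_2\le0.0101\,\epsilon\sqrt\lambda\sum_{t\ge0}0.9^t\,\|y\|_{A^{-1}}=0.101\,\epsilon\sqrt\lambda\,\|y\|_{A^{-1}} .$$
Adding the two bounds proves (5).

**Running time.** By Lemma 4.3 the total is $O(t_{\max}\mathcal T\chi\log(2/\delta))$. Up to factors polynomial in $q$, $\Delta$, $1/\epsilon$, $1+1/\lambda$ and $\log n$, we have $b\le d+\sqrt{nd/\lambda}$. Up to the same factors, $n+b\le n$ and $\Gamma\le(nd/\lambda)^{(\omega-1)/2}+d^2$. ∎

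Our kernels only have approximate decompositions, and this suffices.

**Corollary C.1.** *The conclusion of Theorem 4.1 can be achieved for a symmetric $K$ if we are given a decomposition of a matrix $K'$ with $\|K-K'\|\le\epsilon\lambda/10$.*

*Proof.* The matrix $A'=K'+\mu I$ satisfies $A'\succeq0.9A\succeq0.9\lambda I$. Apply Theorem 4.1 to it with parameters $\epsilon/2$ and $0.9\lambda$. This gives
$$\|A'\alpha-y\|_2\le\tfrac\epsilon2\sqrt{0.9\lambda}\,\|y\|_{A'^{-1}}\le\tfrac\epsilon2\sqrt\lambda\,\|y\|_{A^{-1}} .$$
The first inequality implies $\|\alpha\|_{A'}\le\frac32\|y\|_{A'^{-1}}$, and hence $\|\alpha\|_2\le2\lambda^{-1/2}\|y\|_{A^{-1}}$. So $\|(K-K')\alpha\|_2\le\frac\epsilon5\sqrt\lambda\,\|y\|_{A^{-1}}$, and (5) follows. ∎

## D Application: Neural Networks

### D.1 Infinite width

*Proof of Lemma 3.2.* The Taylor coefficients of $\kappa_0$ and $\kappa_1$ at $0$ are nonnegative and sum to $1$. So both (3) and (4) have the form $\kappa(t)=\sum_jc_jt^j$ on $[-1,1]$, with $c_j\ge0$ and $\sum_jc_j\le1$. In particular $\lambda\le1$.

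We next show that
$$\kappa(1)-\kappa(t)\le\Lambda\sqrt{1-t}\quad\text{on }[-1,1],\qquad\text{where }\Lambda=L+2. \tag{11}$$
We have $1-\kappa_0(t)\le\sqrt{(1-t)/2}$. Since $\kappa_1'=\kappa_0\in[0,1]$, we also have $1-\Sigma_i\le1-t\le\sqrt{2(1-t)}$. Finally, $1-\prod_jz_j\le\sum_j(1-z_j)$ whenever all $|z_j|\le1$. Applying these facts to each product in (3) and (4) gives (11).

Take
$$q=\big\lceil\max\big\{(60\Lambda/(\epsilon\lambda))^2,\ 4(\Lambda/\lambda)^2\ln n\big\}\big\rceil,\qquad K'=\sum_{j\le q}c_j\,(XX^\top)^{\circ j}.$$
This is a sum of $q+1$ blocks, with $\psi_a=\sqrt{c_j}$. The coefficients are found by power series arithmetic in time $\mathrm{poly}(q)$.

Setting $t=1-1/q$ in (11) gives $\sum_{j>q}c_j\le2\Lambda/\sqrt q$.

Testing $K\succeq\lambda I$ on the difference of two basis vectors and using (11) gives $\langle x_a,x_{a'}\rangle\le1-\sigma$ for $a\ne a'$, where $\sigma=(\lambda/\Lambda)^2$. So distinct points are at distance at least $\sqrt{2\sigma}$. It follows that at most one point is at distance less than $\sqrt{\sigma/2}$ from $-x_a$.

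Thus each row of $XX^\top$ has at most two entries of absolute value greater than $1-\sigma/4$. Bounding the norm by the largest absolute row sum,
$$\|K-K'\|\le\frac{2\Lambda}{\sqrt q}\big(2+ne^{-\sigma q/4}\big)\le\frac{6\Lambda}{\sqrt q}\le\frac{\epsilon\lambda}{10}.\qquad∎$$

*Proof of Theorem 1.1.* Apply Lemma 3.2 and Corollary C.1 with $\mu=0$. Since $\sqrt\lambda\,\|y\|_{K^{-1}}\le\|y\|_2$, inequality (5) gives the bound on the residual. Moreover,
$$\|f_\alpha-f^\star\|_{\mathcal H}=\|K\alpha-y\|_{K^{-1}}\le\epsilon\|y\|_{K^{-1}}=\epsilon\|f^\star\|_{\mathcal H}.\qquad∎$$

To verify Remark 1.4, suppose $|\langle x_a,x_{a'}\rangle|\le1-\sigma$ for $a\ne a'$. By diagonal dominance, $(XX^\top)^{\circ j}\succeq I/2$ for all $j\ge\ln(2n)/\sigma$. The kernel (3) has $c_j=\Theta(j^{-3/2})$ for even $j\ge2$. Summing over these degrees gives $\lambda=\Omega(\sqrt{\sigma/\log n})$.

### D.2 Finite width

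The linearized update would move each neuron along a combination of all $n$ examples. We use a sampling argument in the style of Maurey, in which each neuron sees only one example.

*Proof of Corollary 1.3.* Compute $\alpha$ by Theorem 1.1 for the kernel (3), with accuracy $\epsilon/2$. Then $\|\alpha\|_2\le2\sqrt n/\lambda$, so $\|\alpha\|_1\le2n/\lambda$. If $\alpha=0$, keep the initial weights. Otherwise put $\rho=\|\alpha\|_1/\sqrt m$.

For each pair of neurons, with shared initial weight $w$, draw an index $a$ with probability $|\alpha_a|/\|\alpha\|_1$. Set
$$z=\rho\,\mathrm{sign}(\alpha_a)\,\mathbf 1_{\langle w,x_a\rangle\ge0}\;x_a .$$
Give the positive neuron weight $w+z$ and the negative neuron weight $w-z$. With an alias table for the sampling, this costs $O(d)$ per pair.

Fix a unit vector $x$, and write $g=\langle w,x\rangle$ and $s=\langle z,x\rangle$. The pair contributes $m^{-1/2}Y$ to $f(W,x)$, where $Y=\phi(g+s)-\phi(g-s)$. We have
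$$|Y|\le2\rho,\qquad|Y-2s\mathbf 1_{g\ge0}|\le\rho\,\mathbf 1_{|g|\le\rho},\qquad\Pr[|g|\le\rho]\le\rho .$$
By (3), $\mathbb E[2s\mathbf 1_{g\ge0}]=2f_\alpha(x)/\sqrt m$. Summing over the $m/2$ independent pairs, $f(W,x)$ estimates $f_\alpha(x)$ with bias at most $\sqrt m\rho^2/2$ and variance at most $2\rho^2$. Hence
$$\mathbb E\big(f(W,x)-f_\alpha(x)\big)^2\le\frac{\|\alpha\|_1^4}{4m}+\frac{2\|\alpha\|_1^2}m\le\frac{12n^4}{\lambda^4m}\le0.012\,\epsilon^2 .$$

By Markov's inequality, with probability $0.95$ the vector of training predictions is within $\epsilon\sqrt n/2$ of $K\alpha$. In turn, $K\alpha$ is within $\epsilon\sqrt n/2$ of $y$. ∎

The bound on the mean squared deviation holds at every unit vector $x$. So the network also agrees with the kernel predictor $f_\alpha$ on test points.

## E Application: Gaussian Kernels

### E.1 Localization

*Proof of Lemma 3.3.* Put $\Lambda=10\ln n$ and $s=\Lambda^{-1/2}$.

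**One dimension.** We use the standard device of writing a Gaussian as a convolution of two Gaussians and discretizing the integral. For $t\in s\mathbb Z$ define
$$\varphi_t(u)=\big(s\sqrt{2/\pi}\big)^{1/2}\,e^{-(u-t)^2}\,\mathbf 1_{|u-t|\le\sqrt\Lambda}\ \in[0,1].$$
With $\bar u=(u+u')/2$, we have $e^{-(u-t)^2}e^{-(u'-t)^2}=e^{-(u-u')^2/2}e^{-2(t-\bar u)^2}$. Poisson summation gives
$$s\sqrt{2/\pi}\sum_{t\in s\mathbb Z}e^{-2(t-\bar u)^2}=1+2\sum_{j\ge1}e^{-\pi^2j^2\Lambda/2}\cos(2\pi j\bar u/s)=1+O(e^{-\Lambda}).$$
In each term removed by the cutoff, one of the two factors is at most $e^{-\Lambda}$. Since $s\sum_te^{-(u-t)^2}=O(1)$, we obtain, uniformly in $u$ and $u'$,
$$\sum_t\varphi_t(u)\varphi_t(u')=e^{-(u-u')^2/2}+O(e^{-\Lambda}).$$
Each $u$ lies in the support of at most $2\Lambda+1$ of these functions.

**Cells.** Let $r=\min\{d,\lceil\sqrt{\ln n}\,\rceil\}$, and choose a uniformly random $r$-dimensional subspace. Let $u_a\in\mathbb R^r$ be the coordinates of $x_a$ in an orthonormal basis of this subspace, and let $z_a$ be the orthogonal component of $x_a$. For $t\in(s\mathbb Z)^r$, let $\varphi_t$ be the product of the one-dimensional functions. Then
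$$K_{aa'}=\sum_t\varphi_t(u_a)\varphi_t(u_{a'})\,e^{-\|z_a-z_{a'}\|^2/2}+O(re^{-\Lambda}). \tag{12}$$
The *cell* of $t$ is $\{a:\varphi_t(u_a)\ne0\}$. Each index lies in at most $(2\Lambda+1)^r=n^{o(1)}$ cells, and the nonempty cells can be listed by sorting.

Two points in one cell satisfy $\|u_a-u_{a'}\|_2^2\le4r\Lambda$. If $r<d$, apply Lemma A.2 to all pairs with $\theta=n^{-6/r}/e$. With probability $1-1/n$, every two points in a common cell then satisfy
$$\|z_a-z_{a'}\|_2^2\le\|x_a-x_{a'}\|_2^2\le\rho:=4e\Lambda d\,n^{6/r}=d\,n^{o(1)}.$$
If $r=d$, all $z_a$ vanish and we take $\rho=0$.

**Expansion in a cell.** Translate the vectors $z_a$ of the cell so that one of them is $0$. Let $\hat z_a=z_a/\|z_a\|_2$, or any unit vector if $z_a=0$. Let $\pi_{a,j}$ be the probability that a Poisson variable with mean $\|z_a\|_2^2\le\rho$ equals $j$. Expanding $e^{\langle z_a,z_{a'}\rangle}$ gives
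$$e^{-\|z_a-z_{a'}\|^2/2}=\sum_{j\ge0}\sqrt{\pi_{a,j}\pi_{a',j}}\;\langle\hat z_a,\hat z_{a'}\rangle^j .$$
For $q=\lceil e^2\rho+\Lambda\rceil$, we have $\sum_{j>q}\pi_{a,j}\le(e\rho/q)^q\le e^{-\Lambda}$. By Cauchy–Schwarz, truncating the series at degree $q$ changes it by at most $e^{-\Lambda}$.

Substitute the truncated series into (12). This gives one block for each nonempty cell $t$ and each $j\le q$, with $\psi_a=\varphi_t(u_a)\sqrt{\pi_{a,j}}$. The overlap is at most $(2\Lambda+1)^r(q+1)=d\,n^{o(1)}$. Every entry has error $O(rn^{-10})$, so the spectral error is at most $n^{-3}$. ∎

### E.2 Ridge regression

*Proof of Theorem 1.2.* We may assume that $n$ is large, that $d\le n$, and that $\epsilon,\mu\ge1/n$. Otherwise a direct solution fits within the stated time.

Apply Lemma 3.3 and Corollary C.1 with $\lambda=\mu$. The minimizer has coefficients $\alpha^\star=A^{-1}y$, and $\mathrm{OPT}=\mu\|y\|_{A^{-1}}^2$. So (5) reads $\|A\alpha-y\|_2^2\le\epsilon^2\mathrm{OPT}$. The objective value of $f_\alpha$ exceeds $\mathrm{OPT}$ by
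$$(\alpha-\alpha^\star)^\top(K^2+\mu K)(\alpha-\alpha^\star)\le\|A\alpha-y\|_2^2 .$$
Inequality (5) also gives $\mu\|\alpha\|_A^2\le4\,\mathrm{OPT}$.

For the test points, apply Lemma 3.3 to all $2n$ points, obtaining a matrix $K'$. Sketch it with $\delta=0.01$ and $\eta=\epsilon^2\mu/(10^4\Delta)$, and multiply the sketch by $v=(\alpha,0)$. Both $v^\top K'v$ and $\Delta\eta\|v\|_2^2$ are at most $\|\alpha\|_A^2$. By Lemma 4.2(b), the squared error of the product is at most
$$200\eta\|\alpha\|_A^2\le0.08\,\epsilon^2\mathrm{OPT}.$$
Using $K'$ in place of the true kernel matrix adds an error of norm at most $n^{-3}\|\alpha\|_2\le(2\epsilon/n)\sqrt{\mathrm{OPT}}$. The total failure probability is at most $0.07+2/n\le0.1$. ∎

**Remark E.1.** The Laplace, Matérn and Cauchy kernels have the form $\int e^{-s\|x-x'\|^2}d\nu(s)$. Here $\nu$ is a probability measure with mass at most $n^{-5}$ outside $[n^{-C},n^C]$, for a constant $C$. On an interval $[a,2a]$, Cauchy's estimate shows that the integrand is within $3^{-j}$ of a polynomial of degree $j$ in $s$, uniformly in $x$ and $x'$. Gauss quadrature on each dyadic interval therefore approximates the kernel, within $O(n^{-5})$, by a nonnegative combination of $O(\log^2n)$ Gaussians. The nodes and weights do not depend on the data. Given them, we decompose each Gaussian by Lemma 3.3 and add the decompositions. The proof above then applies.

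### E.3 Matrix–vector products

**Corollary E.2.** *Let $K$ be any Gaussian kernel matrix and $v\in\mathbb R^n$ any vector. With probability $0.9$ we can compute $u$ with $\|u-Kv\|_2\le\epsilon\|v\|_2$, in time*
$$n^{(2\omega+1)/3+o(1)}\,\mathrm{poly}(d/\epsilon)=O(n^{1.92})\,\mathrm{poly}(d/\epsilon).$$

*Proof.* We may assume $d\le n$ and $\epsilon\ge1/n$. Apply Lemma 3.3, and sketch with $\delta=0.01$ and $\eta=n^{-1/3}\epsilon^2/(10^4q\Delta d)$. The second term of the minimum in Lemma 4.2(b) bounds the sketching error by $\epsilon\|v\|_2/2$. The decomposition adds at most $n^{-3}\|v\|_2$. Here $b=n^{2/3+o(1)}\mathrm{poly}(d/\epsilon)$, and Lemma 4.3(a) gives the running time. ∎

### E.4 The dependence on the accuracy

The following is the reduction of [BIS17], applied to Rubinstein's hard instances.

**Proposition E.3.** *Assume SETH for randomized algorithms. For every $c_0>0$ there is $C$ such that no $O(n^{2-c_0})$-time algorithm finds $\alpha$ with $\|(K+I)\alpha-y\|_2\le n^{-C}\|y\|_2$ for all Gaussian kernel matrices in dimension $C\log n$.*

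*Proof.* Rubinstein [Rub18] shows that, under SETH, there is $\gamma\in(0,1/2)$ for which the following task takes time $\Omega(n^{2-c_0/2})$. Given sets $S,S'\subseteq\{0,1\}^{O(\log n)}$ of total size $n$, approximate the least squared distance between them within a factor $1+\gamma$.

Distance zero is detected by sorting. By trying $O(\log n)$ thresholds and rescaling, it suffices to distinguish least squared distance at most $1$ from greater than $1+\gamma$.

Append to each point a random unit vector of dimension $O(\gamma^{-2}\log n)$. With high probability this adds $2\pm\gamma/5$ to every squared distance. Let $c=10/\gamma$, and choose the bandwidth so that squared distance $D$ gives kernel value $n^{-cD}$. Then $K=I+E$ with $\|E\|\le n^{3-2c}$.

In the first case $\mathbf 1_S^\top E\,\mathbf 1_{S'}\ge n^{-3c-2}$, and in the second case it is at most $n^{-3c-6}$. Moreover,
$$\mathbf 1_S^\top(K+I)^{-1}\mathbf 1_{S'}=-\tfrac14\mathbf 1_S^\top E\,\mathbf 1_{S'}+O(n\|E\|^2),\qquad n\|E\|^2\le n^{-3c-13}.$$
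For $y=\mathbf 1_{S'}$ and $C\ge3c+5$, the number $\mathbf 1_S^\top\alpha$ is within $n^{-3c-4}$ of the left side. It therefore distinguishes the two cases. ∎
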